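# Feature Selection for Regularized Least Squares with Many Test Points: Tight Offline and Online Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rescaled features an unsupervised method must keep so that regularized least squares, trained on $n$ points, retains its predictions on $m$ arbitrary test points. At accuracy $\epsilon$ the answer is $\Theta(n/\epsilon^2+\sqrt{nm}/\epsilon)$, with no logarithmic factor. The second term is necessary for every linear classifier built on the selected features. The same bound is attainable online, when training and test points arrive in any fixed order and no selected feature may be discarded. Our algorithm is randomized, is accurate with certainty, and adds one feature at a time by sampling from a dual certificate. In the worst case, every deterministic online method needs $\Theta(n+m)$ times as many features.

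## 1 Introduction

Regularized least squares classification (RLSC) and ridge regression are often applied to data with far more features than points. Unsupervised feature selection keeps a few features, rescales them, and solves the smaller problem for whatever labels are supplied later. Dasgupta et al. (2007) analyzed a randomized selection rule for RLSC. Paul and Drineas (2015) proposed the deterministic BSS algorithm of Batson et al. (2009), which keeps $O(n/\epsilon^2)$ features for $n$ training points.

A test point usually has a component outside the span of the training set. Theorem 1 of Paul and Drineas bounds the effect of this component for an arbitrary test point. It rests on their Lemma 7, an analogue of a sampling estimate of Drineas et al. (2006). That estimate concerns one vector fixed before the sampling. We show that the bound cannot hold for all test points at once, whichever $O(n/\epsilon^2)$ features are chosen.

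This leads to our question: *how many test points can one set of features serve?* Since data are seldom all available at the outset, we also ask what it costs to extend the set as points arrive.

## 2 Our Contributions

**The number of features.** We show that $O(n/\epsilon^2+\sqrt{nm}/\epsilon)$ features, with one rescaling, serve any $m$ given test points. The guarantee covers all labels and all regularization parameters (Theorems 1 and 2). Running BSS on the training and test points together takes $O((n+m)/\epsilon^2)$ features. Given a lower bound on the regularization parameter, $n$ can be replaced in our bound by the effective dimension.

**Optimality.** Both terms are necessary (Theorems 3 and 4). The term $\sqrt{nm}/\epsilon$ remains necessary if the coefficients of the classifier may depend on the labels in any way.

**Online selection.** Our algorithm needs no advance knowledge of the points, or of $n$ and $m$. It only adds features, and it meets the bound at all times. For deterministic methods, selecting afresh at every arrival is optimal up to a constant (Theorem 5). Thus determinism, a main motivation for BSS, costs a factor of order $n+m$ here.

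The analysis assigns each feature a random price. The number of features selected is controlled by the price of any weighting that roughly preserves the positive parts of all dual certificates. We construct a cheap weighting of this kind.

## 3 Background and Related Work

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm. The entrywise positive part of a vector $f$ is $f^+$. A *symmetric set* is a closed convex set $B=-B$, and $h_B(f)=\sup_{x\in B}x^Tf$. The standard Gaussian measure is $\gamma$.

The columns of $X\in\mathbb R^{d\times n}$ are the training points, and $K=X^TX$. Fix $\mu\ge0$ and put
$$H=K+\mu I,\qquad U=X(H^{\dagger})^{1/2},\qquad k=\|U\|_F^2\le n .$$
Then $X=UH^{1/2}$ and $U^TU\preceq I$. The rows of $U$ are $u_1^T,\dots,u_d^T$. The number $k$ is the effective dimension, and it equals the rank of $X$ when $\mu=0$. The test points $q_1,\dots,q_m\in\mathbb R^d$ are scaled to unit length, and $q_{ji}$ is entry $i$ of $q_j$.

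### 3.2 Matrix Sampling Formalism

A sampling and rescaling matrix $R$ enters only through $W=R^TR=\operatorname{diag}(w)$, where $w\ge0$ is supported on the selected features. For $\epsilon\in(0,1/2]$, call $w$ **$\epsilon$-accurate** if
$$\|U^T(W-I)U\|\le\epsilon\qquad\text{and}\qquad\|U^T(W-I)q_j\|\le\epsilon\quad(j=1,\dots,m).\tag{1}$$
The first condition is the BSS guarantee. The second is what the analysis of RLSC requires of a test point.

In the **online problem**, a training point or a test point arrives at each time $t$. The algorithm must then output a set $S_t\supseteq S_{t-1}$ and weights supported on $S_t$ that are $\epsilon$-accurate for all points so far. The weights may change, and past data remain available. The finite sequence of points is fixed before the algorithm makes its random choices.

### 3.3 RLSC Basics

For labels $y$ and a parameter $\lambda>0$, the predictions at $q$ before and after selection are
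$$F(q)=q^TX(K+\lambda I)^{-1}y,\qquad \tilde F(q)=q^TWX(X^TWX+\lambda I)^{-1}y .$$
RLSC takes $y\in\{\pm1\}^n$ and reports the sign. Ridge regression takes real $y$.

### 3.4 Related Work

Dasgupta et al. (2007) treat one test point at a time, with a failure probability. For $m$ test points, one can sample independently from a mixture of training and test row norms. Bernstein's inequality then gives our two terms multiplied by $\log(n+m)$. Existing bounds without logarithms grow linearly in $m$ in the worst case when applied directly to (1). This includes the stable-rank product bound of Cohen et al. (2016b) and the sparsifiers with linear constraints of Lau et al. (2024).

The closest online work is that of Arras et al. (2019) and Migliorati (2019). They reuse samples across nested subspaces and obtain the first condition in (1), at constant accuracy, with $O(n\log n)$ samples. Online row sampling (Cohen et al., 2016a; Goranci et al., 2026) is a different problem, in which the features arrive and the points are fixed.

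Several of our ingredients come from earlier work:

- Sampling from violated constraints goes back to Clarkson (1995).
- Our accounting combines online primal-dual covering (Buchbinder and Naor, 2009) with exponential clocks (Buchbinder et al., 2013).
- Barriers that advance with each term, and counting by log-determinants, appear in Cohen et al. (2016a).
- Sparsification by repeated partial coloring is due to Reis and Rothvoss (2020). Our Lemma 3 is a version of measure bounds found there and in Jambulapati et al. (2024).
- Reis and Rothvoss (2026) used the volume left after Minkowski subtraction of segments to build $\ell_1$ sparsifiers. Our Lemma 4 uses this quantity as a sequential barrier.

## 4 Our Main Tools

### 4.1 Dual Sampling

For a set $S$ of features, let $\operatorname{err}(S)$ be the least value of the largest norm in (1), over $w\ge0$ supported on $S$. A **certificate** against $S$ is a vector $f\in\mathbb R^d$ of the form
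$$f_i=\frac1\epsilon\Big(u_i^TMu_i+\sum_j q_{ji}\,z_j^Tu_i\Big),\qquad M=M^T,\quad\|M\|_*+\sum_j\|z_j\|\le1,\tag{2}$$
such that $f_i\le0$ for $i\in S$ and $\sum_if_i>1$.

> **Algorithm 1: Dual Sampling**
>
> Start with $S=\emptyset$. When a point arrives:
> 1. While $\operatorname{err}(S)>\epsilon$, find a certificate $f$ against $S$, draw $i$ with probability $f_i^+/\|f^+\|_1$, and add $i$ to $S$.
> 2. Output $S$ and weights attaining $\operatorname{err}(S)$.

Every draw adds a new feature, and the full set has error zero, so the loop ends. The algorithm solves one semidefinite program of polynomial size per arrival and per draw. We treat these programs as solved exactly.

**Lemma 1.** *If $\operatorname{err}(S)>\epsilon$, a certificate exists. A vector of the form (2) keeps that form when more points arrive. Weights that are $\epsilon$-accurate for later data are $\epsilon$-accurate for earlier data.*

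*Proof.* Put $a_i=(u_iu_i^T,q_{1i}u_i,\dots,q_{mi}u_i)$, and give such tuples the maximum of the norms of their components. Then $\operatorname{err}(S)$ is the distance from $\sum_ia_i$ to the closed cone generated by $\{a_i:i\in S\}$. By separation, some functional of dual norm at most one is nonpositive on the cone and equals $\operatorname{err}(S)$ at $\sum_ia_i$. This gives a certificate.

Let primes denote a later time, so that $X=X'E$ for a coordinate embedding $E$. Then $E^TH'E=H$. Hence $J=H'^{1/2}E(H^\dagger)^{1/2}$ satisfies $\|J\|\le1$ and $U=U'J$. This proves the last claim. Replacing $M$ by $JMJ^T$ and $z_j$ by $Jz_j$ proves the second. ∎

### 4.2 Barriers

We use two facts about Gaussian measure. The first is the correlation inequality of Royen (2014): $\gamma(B\cap B')\ge\gamma(B)\gamma(B')$ for symmetric sets $B,B'$. The second is that a standard normal $g$ satisfies
$$\Pr(|g|\le t)\ge(1+2/t)^{-1}.\tag{3}$$
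This follows from $\Pr(|g|>t)\le e^{-t^2/2}$ and $\Pr(|g|\le t)\ge\sqrt{2/\pi}\,te^{-t^2/2}$.

A **barrier pair** with slack $\theta\in(0,1/2]$ reads real numbers $x_1,\dots,x_N$ in order. For each sign it has potentials $\Phi_j^\pm$, determined by $x_1,\dots,x_j$, with $\Phi_0^\pm>0$. It also has finite sensitivities $b_j^\pm\ge0$, determined by $x_1,\dots,x_{j-1}$. They satisfy
$$\Phi_j^\pm\ge\Phi_{j-1}^\pm\big(1+(\theta\pm x_j)b_j^\pm\big).\tag{4}$$
These quantities need only be defined while all earlier factors in (4) are positive. We call $x$ **safe** if all $2N$ factors are positive.

**Lemma 2.** *Let $a\ge0$, and suppose that every safe $x$ satisfies*
$$\log\frac{\Phi_N^+\Phi_N^-}{\Phi_0^+\Phi_0^-}\le D+a\|x\|_1 .$$
*Then any closed set containing the safe vectors has Gaussian measure at least $\exp(-6(D+aN)/\theta^2)$.*

*Proof.* Let $b_j=\max(b_j^+,b_j^-)$ and $t_j=\theta/b_j\in(0,\infty]$. Draw $x_j$ as a standard normal conditioned on $|x_j|\le t_j$. Every factor in (4) is at least $1-\theta$, so $x$ is safe. Given the past, $\mathbb E|x_j|\le1$.

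Let $b$ be either sensitivity at step $j$, and put $s=x_jb/(1+\theta b)$. Then $|s|\le\theta\le1/2$, and
$$\mathbb Es^2\le\frac{\theta b}{1+\theta b}\le\log(1+\theta b).$$
Since $x_j$ is symmetric and $\log(1-s^2)\ge-\frac43s^2$,
$$\mathbb E\log(1+\theta b\pm x_jb)=\log(1+\theta b)+\tfrac12\mathbb E\log(1-s^2)\ge\tfrac13\log(1+\theta b).$$
Summing over steps and signs gives $\mathbb E\sum_j\log(1+\theta b_j)\le3(D+aN)$.

On its support, the law of $x$ has density $\prod_j\Pr(|g|\le t_j)^{-1}$ with respect to $\gamma$. By (3) and Jensen's inequality, the measure in question is at least $\exp(-\mathbb E\sum_j\log(1+2b_j/\theta))$. Finally, concavity gives
$$\log(1+2b_j/\theta)\le2\log(1+b_j/\theta)\le2\theta^{-2}\log(1+\theta b_j).\qquad∎$$

**Lemma 3.** *If $\sum_iv_iv_i^T\preceq I$, $\sum_i\|v_i\|^2\le k$ and $0<\theta\le1/2$, then*
$$\gamma\Big\{x:\Big\|\sum_ix_iv_iv_i^T\Big\|\le2\theta\Big\}\ge e^{-12k/\theta^2}.$$

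*Proof.* Take
$$A_j^\pm=\theta I+\sum_{i\le j}(\theta\pm x_i)v_iv_i^T,\qquad\Phi_j^\pm=\det A_j^\pm,\qquad b_j^\pm=v_j^T(A_{j-1}^\pm)^{-1}v_j .$$
Then (4) holds with equality. For safe $x$, both matrices stay positive definite, which gives the norm bound. The inequality $\log\det A\le\operatorname{tr}(A-I)$, applied to $A_N^\pm/\theta$, lets us use Lemma 2 with $D=2k$ and $a=0$. ∎

**Lemma 4.** *Let $B\subseteq\mathbb R^N$ be a symmetric set with $\gamma(B)\ge e^{-D}$. For every $L>0$ and $\theta\in(0,1/2]$, there is a barrier pair with slack $\theta$ such that every safe $x$ satisfies*
$$\log(\Phi_N^\pm/\Phi_0^\pm)\le D+(\theta N+\|x\|_1)/L,\tag{5}$$
$$\Big|\sum_ix_i|f_i|\Big|\le\theta\|f\|_1+Lh_B(f)\quad\text{for all }f\in\mathbb R^N.\tag{6}$$

*Proof.* Fix a sign and put $c_j=\theta\pm x_j$. For $s\in(0,1)$, let
$$C_0(s)=\{v\in LB:\ e^{-\|v\|^2/2L^2}\ge s\}.$$
If $c_j\ge0$, let $C_j(s)=C_{j-1}(s)+c_j[-e_j,e_j]$. Otherwise let
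$$C_j(s)=\{v:\ v+|c_j|[-e_j,e_j]\subseteq C_{j-1}(s)\}.$$
Each of these sets is either empty or a compact symmetric set. Let $P_j$ delete coordinate $j$, and define
$$\Phi_j=\int_0^1\operatorname{vol}_N C_j(s)\,ds,\qquad b_j=\frac2{\Phi_{j-1}}\int_0^1\operatorname{vol}_{N-1}P_jC_{j-1}(s)\,ds .$$
A chord of length $\ell$ parallel to $e_j$ becomes a chord of length $\max(\ell+2c_j,0)$. Integration gives (4).

We have $\Phi_0=(\sqrt{2\pi}L)^N\gamma(B)$. Every $v\in C_N(s)$ satisfies
$$\exp\Big(-\sum_j\big((|v_j|-c_j^+)^+\big)^2/2L^2\Big)\ge s.$$
Therefore $\Phi_N\le\prod_j(\sqrt{2\pi}L+2c_j^+)$, which gives (5). The same Gaussian decay shows that each $b_j$ is finite.

If $x$ is safe, some $C_N(s)$ is nonempty and so contains $0$. For this $s$, every step satisfies $h_{C_j(s)}(f)\le h_{C_{j-1}(s)}(f)+c_j|f_j|$. Hence
$$0\le Lh_B(f)+\sum_j(\theta\pm x_j)|f_j|.$$
The two signs together give (6). ∎

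### 4.3 Thinning by Fair Coins

In the next lemma, the decision to skip a coordinate is made before its coin is seen. This will let us use the digits of the random prices as coins.

**Lemma 5.** *Let $0<\eta\le10^{-3}$, and let $B\subseteq\mathbb R^N$ be a symmetric set with $\gamma(B)\ge e^{-\eta^{11}N}$. There is a procedure that visits $j=1,\dots,N$ and, depending on the past, either sets $x_j=0$ or sets $x_j=\pm1$ by a fresh fair coin. Its output always satisfies*
$$\Big|\sum_jx_jf_j^+\Big|\le2\eta\|f\|_1+\eta^{-14}h_B(f)\quad\text{for all }f\in\mathbb R^N.\tag{7}$$
*With probability at least $1-3e^{-\eta^2N/16}$, at least $N/8$ entries equal $-1$.*

*Proof.* First apply Lemma 4 to $B$, with $\theta=\eta^4$ and $L=\eta^{-11}$. By Lemma 2, the symmetric set of vectors satisfying (6) has measure at least $e^{-30\eta^3N}$. Let $B'$ be its intersection with $B$. The correlation inequality gives $\gamma(B')\ge e^{-31\eta^3N}$. Since $f^+=(|f|+f)/2$,
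$$h_{B'}(f^+)\le\eta^4\|f\|_1+\eta^{-11}h_B(f).\tag{8}$$

Now apply Lemma 4 to $B'$, with slack $\eta$ and $L=\eta^{-3}$. Toss a coin at step $j$ if both sensitivities are at most $\eta$, and otherwise set $x_j=0$. The output is safe. Inequality (6) for $B'$ and $f^+$, combined with (8), gives (7).

Fix a sign, and let $G_j$ count the steps up to $j$ whose sensitivity for that sign exceeds $\eta$. Such a step multiplies $\Phi$ by at least $1+\eta^2$. Other skipped steps do not decrease $\Phi$. At a coin toss with sensitivity $b\le\eta$,
$$\mathbb E\,\frac{\Phi_{j-1}}{\Phi_j}\le\frac{1+\eta b}{(1+\eta b)^2-b^2}\le1 .$$
Thus $(1+\eta^2)^{G_j}\Phi_0/\Phi_j$ is a supermartingale. By (5), $\Phi_N/\Phi_0\le e^{33\eta^3N}$. Markov's inequality gives
$$\Pr(G_N\ge N/4)\le e^{33\eta^3N-\eta^2N/8}\le e^{-\eta^2N/16}.$$

If $G_N<N/4$ for both signs, at least $N/2$ coins are tossed. By Hoeffding's inequality, the first $\lceil N/2\rceil$ coins of a fair sequence contain fewer than $N/8$ minus signs with probability at most $e^{-N/16}$. ∎

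## 5 Theory

We first prove two lemmas about the data at a fixed time. Put
$$\rho=k/\epsilon^2+\sqrt{km}/\epsilon .$$
Fix $r\ge\max(\rho,1)$, and let $\Gamma=1+m/r$. Then
$$k\le\epsilon^2r,\qquad k\Gamma\le2\epsilon^2r,\qquad m/\Gamma\le r.\tag{9}$$
We assume $k>0$, since otherwise no feature is selected.

Let $\mathcal F\subseteq\mathbb R^d$ be the absolutely convex hull of the vectors (2) and of the *auxiliary vectors* with entries
$$q_{ji}^2/\Gamma\quad(\text{one vector for each }j),\qquad\|u_i\|^2/k,\qquad\sum_jq_{ji}^2/m .$$
The last is omitted if $m=0$. Each auxiliary vector is nonnegative and has sum at most one. Call $w\ge0$ **good** if
$$\Big|\sum_i(w_i-1)f_i^+\Big|\le\tfrac18(\|f\|_1+1)\quad\text{for all }f\in\mathcal F.\tag{10}$$

**Lemma 6.** *Let $w$ be good, with $N$ nonzero entries. Let $\tau\in(0,1]$ satisfy $\tau^2N\ge32r$. Then there is a set $T\subseteq\operatorname{supp}w$ with $|T|\ge N/2$ such that*
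$$B=\Big\{x\in\mathbb R^T:\ \Big|\sum_{i\in T}x_iw_if_i\Big|\le\tau\ \text{ for all }f\in\mathcal F\Big\}$$
*has $\gamma(B)\ge e^{-236r/\tau^2}$.*

*Proof.* Put $s_j=\sum_iw_iq_{ji}^2$. Apply (10) to the auxiliary vectors, and to $f_i=(v^Tu_i)^2/\epsilon$ for unit $v$. This gives
$$\sum_iw_iu_iu_i^T\preceq2I,\qquad\sum_iw_i\|u_i\|^2\le2k,\qquad s_j\le2\Gamma,\qquad\sum_js_j\le2m .$$
Let $T$ consist of the $i\in\operatorname{supp}w$ with $w_i\|u_i\|^2\le4k/N$. Then $|T|\ge N/2$. The set $B$ is an intersection of symmetric sets of three kinds.

*The training constraint* is $\|\sum_Tx_iw_iu_iu_i^T\|\le\epsilon\tau$. Apply Lemma 3 with $v_i=\sqrt{w_i/2}\,u_i$ and $\theta=\epsilon\tau/4$. By (9), the measure is at least $e^{-192r/\tau^2}$.

*The constraint for test point $j$* is $\|\sum_Tx_iw_iq_{ji}u_i\|\le\epsilon\tau$. For Gaussian $x$, the squared norm has mean at most $4ks_j/N$. By Markov's inequality and (9), the constraint fails with probability
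$$p_j\le\frac{8r}{\tau^2N}\cdot\frac{s_j}\Gamma\le\frac12 .$$
Since $\sum_js_j/\Gamma\le2r\le2N$, we have $\sum_jp_j\le16r/\tau^2$. Therefore $\prod_j(1-p_j)\ge e^{-32r/\tau^2}$.

*An auxiliary vector $f$* defines a slab. The corresponding Gaussian variable has standard deviation at most $\sum_iw_if_i$. These bounds sum to at most $2m/\Gamma+4\le6r$. By (3), the product of the measures of the slabs is at least $e^{-12r/\tau}$.

The correlation inequality completes the proof. ∎

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $\xi_1,\dots,\xi_d$ be independent exponential variables of mean one. With probability at least $1-\frac23e^{-r}$, some good $w$ satisfies $\sum_iw_i\xi_i\le3C_0r$.*

*Proof.* Write $\xi_i=-\log(1-\zeta_i)$, with $\zeta_i$ uniform on $[0,1]$. Start from $w=\mathbf 1$. While $w$ has $N>C_0r$ nonzero entries, perform the following round.

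Set $\eta=(r/N)^{1/42}$ and $\tau=\eta^{15}$, so that $r/\tau^2=\eta^{12}N$. For large $C_0$ we have $\eta\le10^{-3}$. Provided $w$ is good, Lemma 6 gives $T$ and $B$ with $\gamma(B)\ge e^{-\eta^{11}|T|}$. Run the procedure of Lemma 5 on $T$. When it needs a coin for feature $i$, read the next unread binary digit of $\zeta_i$, and take $x_i=+1$ for digit $0$ and $x_i=-1$ for digit $1$. Replace $w_i$ by $w_i'=(1+x_i)w_i$ for $i\in T$.

The round *succeeds* if the support shrinks by at least $N/16$. We abort at the first failure.

*The weights remain good.* Apply (7) to $(w_if_i)_{i\in T}$, at which $h_B$ is at most $\tau$. For all $f\in\mathcal F$,
$$\Big|\sum_i(w_i'-w_i)f_i^+\Big|\le2\eta\Big(\sum_iw_i|f_i|+1\Big).$$
The same holds for $-f$. So the quantity in parentheses grows by a factor of at most $1+4\eta$ per round. Along successful rounds $N$ decreases geometrically, and hence
$$\sum\eta\le C_0^{-1/42}\sum_{j\ge0}(15/16)^{j/42}\le10^{-3}$$
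for large $C_0$. The total change in $\sum_iw_if_i^+$ is then at most $4\cdot10^{-3}(\|f\|_1+1)$. This proves (10) inductively.

*Failure is unlikely.* Given the past, a round fails with probability at most $3\exp(-r(N/r)^{20/21}/32)$. At most one round starts with $N/r$ in each interval $(C_0(16/15)^j,C_0(16/15)^{j+1}]$. For large $C_0$, the sum of the failure bounds over these intervals is at most $e^{-r}/3$.

*The final weights are cheap.* Condition on all digits read. If $w_i=2^a$, then exactly $a$ digits of $\zeta_i$ were read, and all were zero. So on the support of $w$ we have $\zeta_i=\zeta_i'/w_i$, with the $\zeta_i'$ independent and uniform. Convexity gives $w_i\xi_i\le-\log(1-\zeta_i')$.

Thus $\sum_iw_i\xi_i$ is bounded by a sum of at most $C_0r$ independent exponential variables of mean one. It exceeds $3C_0r$ with probability at most $2^{C_0r}e^{-3C_0r/2}\le e^{-r}/3$. ∎

### 5.1 Our Main Theorems on RLSC

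The first theorem bounds the number of features. Subscripts $t$ denote values at time $t$.

**Theorem 1.** *Algorithm 1 always outputs $\epsilon$-accurate weights. There is an absolute constant $C$ such that, for every $t$ and every $r\ge\max(\rho_t,1)$,*
$$\Pr(|S_t|>Cr)\le e^{-r}.$$
*Consequently, for $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$|S_t|=O\Big(\frac{k_t}{\epsilon^2}+\frac{\sqrt{k_tm_t}}\epsilon+\log\frac1\delta\Big)\quad\text{for all $t$ simultaneously.}$$

*Proof.* Accuracy follows from the stopping rule.

We realize the draws as follows. Give feature $i$ an independent exponential price $\xi_i$ of mean one, and a load $\ell_i$ that starts at zero. Given a certificate $f$, raise each load at rate $f_i^+/\|f^+\|_1$ until the load of an unselected feature reaches its price. Select that feature.

By memorylessness, each draw has the required distribution, and the durations of the draws are independent exponential variables of mean one. Selected features have rate zero, so $\ell_i\le\xi_i$ throughout.

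The data at time $t$ do not depend on the prices, so Lemma 7 applies to them. Suppose that it yields $w$. By Lemma 1, every certificate $f$ used up to time $t$ lies in $\mathcal F$. Since $\sum_if_i>1$, we have $\|f\|_1+1\le2\|f^+\|_1$. Then (10) gives
$$\sum_iw_if_i^+\ge\tfrac12\|f^+\|_1 .$$
So $\sum_iw_i\ell_i$ grows at rate at least $1/2$ during every draw. It never exceeds $\sum_iw_i\xi_i\le3C_0r$. The total duration is therefore at most $6C_0r$.

A sum of $\lceil10C_0r\rceil$ independent exponential variables of mean one is at most $6C_0r$ with probability at most $e^{6C_0r}2^{-10C_0r}\le e^{-r}/3$. This proves the tail bound with $C=10C_0$.

The contraction $J$ in Lemma 1 shows that $k_t$, and hence $\rho_t$, is nondecreasing. For each integer $r\ge1+\log(1/\delta)$, apply the tail bound at the last time with $\rho_t\le r$. The failure probabilities sum to at most $\delta$. ∎

The next theorem converts accuracy into a guarantee on predictions.

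**Theorem 2.** *Let $w$ be $\epsilon$-accurate, let $\lambda\ge\mu$ be positive, and let $y\in\mathbb R^n$.*

1. *Every test point $q$ satisfies*
$$|\tilde F(q)-F(q)|\le4\epsilon\|q\|\sqrt{y^T(K+\lambda I)^{-1}y}.$$
*If $\mu=0$, so does every $q$ in the span of the training set.*
2. *Let $\mu=0$, and let $X$ have full column rank, with least singular value $\sigma_{\min}$. Suppose $q=X\alpha+q^\perp$, where $q^\perp$ is orthogonal to the training set and is a multiple of some $q_j$. Then*
$$|\tilde F(q)-F(q)|\le\epsilon\|\alpha\|\|y\|+\frac{2\epsilon}{\sigma_{\min}}\|q^\perp\|\|y\| .$$

*Proof.* Put $a=(X^TWX+\lambda I)^{-1}y$ and $c=(K+\lambda I)^{-1}X^Tq$. We have $F(q)=c^T(X^TWX+\lambda I)a$ and $\lambda c=X^T(q-Xc)$. Hence
$$\tilde F(q)-F(q)=(H^{1/2}a)^TU^T(W-I)(q-Xc).\tag{11}$$
By (1), $X^TWX+\lambda I\succeq(1-\epsilon)(K+\lambda I)$. Therefore
$$\|H^{1/2}a\|\le\|(K+\lambda I)^{1/2}a\|\le2\sqrt{y^T(K+\lambda I)^{-1}y}.$$
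Also $Xc=UH^{1/2}c$ and $\|H^{1/2}c\|\le\|q\|$. Applying (1) to both terms of (11) proves part 1 for test points. When $\mu=0$, a vector in the span is $Uz$ with $\|z\|=\|q\|$, so the same argument applies.

In part 2, $q-Xc=q^\perp+\lambda X(K+\lambda I)^{-1}\alpha$. The last vector lies in the span and has norm at most $\sqrt\lambda\|\alpha\|/2$. So (11) is at most
$$\frac{2\epsilon\|y\|}{\sqrt{\sigma_{\min}^2+\lambda}}\Big(\|q^\perp\|+\frac{\sqrt\lambda}2\|\alpha\|\Big)$$
in absolute value, which gives the claim. ∎

Part 2 gives the inequality of Paul and Drineas for any $m$ designated test points, without the condition number in its first term. One supplies the components $q^\perp$ to the algorithm.

### 5.2 Our Main Theorems on Lower Bounds

**Theorem 3.** *Let $\epsilon\le1/8$, let $h\ge\epsilon^{-2}$ be an integer, and let $m=nh$ and $\lambda=1$. There are $n$ orthonormal training points and $m$ unit test points with the following property.*

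*Suppose that for every $y\in\{\pm1\}^n$, some $v$ supported on $S$ satisfies $|v^Tq-F(q)|\le\epsilon\|y\|$ at all test points and at all unit vectors in the training span. Then $|S|\ge\sqrt{nm}/(8\epsilon)$.*

*Proof.* Split $d=nh$ features into $n$ blocks of size $h$. Let column $p_a$ of $P$ be the normalized indicator of block $a$. Let $V$ be an $n\times n$ orthogonal matrix with entries of magnitude at most $\sqrt{2/n}$, such as the discrete cosine transform. Take $X=PV^T$ and the test points $e_1,\dots,e_d$.

Fix $a$, and let $y$ be a sign vector of column $a$ of $V$. Then $c=(V^Ty)_a$ lies in $[\sqrt{n/2},\sqrt n]$. We have $F(p_a)=c/2$, and $F(e_i)=c/(2\sqrt h)$ for $i$ in block $a$. The hypothesis therefore gives, on that block,
$$\sum_iv_i\ge\sqrt h\Big(\frac c2-\epsilon\sqrt n\Big)\ge\frac{\sqrt{nh}}5,\qquad v_i\le\frac c{2\sqrt h}+\epsilon\sqrt n\le\frac32\epsilon\sqrt n .$$
So every block contains at least $\sqrt h/(8\epsilon)$ elements of $S$. ∎

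On this instance, Theorem 1 of Paul and Drineas would give error at most $4\epsilon\|y\|$ at every unit vector with $O(n/\epsilon^2)$ features. Letting $h$ grow shows that some restriction on the test points is necessary.

**Theorem 4.** *Let $\mu=0$, $\epsilon\le1/24$, $n\ge\epsilon^{-2}$ and $m\ge0$. There are $n$ training points and $m$ test points for which every $\epsilon$-accurate $w$ has $\Omega(n/\epsilon^2+\sqrt{nm}/\epsilon)$ nonzero entries.*

*Proof.* Suppose first that $h=\lfloor m/n\rfloor\ge\epsilon^{-2}$, so that the second term dominates. Use the instance of Theorem 3, repeating test points if necessary. By Theorem 2, accurate weights give prediction error at most $3\epsilon\|y\|$. Now apply Theorem 3 with $3\epsilon$.

Otherwise $\sqrt{nm}/\epsilon\le2n/\epsilon^2$. We use the complete-graph example of Batson et al. (2009), with arbitrary test points. The features are the edges on $n$ vertices, and the training points are the signed incidence vectors of the vertices. Write $\omega_{ab}=w_{ab}/n$. Row $a$ of the first condition in (1) gives
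$$\sum_{b\ne a}\omega_{ab}\ge1-\frac1n-\epsilon\ge\frac12,\qquad\sum_{b\ne a}\Big(\omega_{ab}-\frac1n\Big)^2\le\epsilon^2 .$$
If $a$ has at most $n/4$ selected edges, the sum of $\omega_{ab}-1/n$ over them is at least $1/4$. By Cauchy–Schwarz, there are at least $1/(16\epsilon^2)$ of them. Since $n/4$ also exceeds this number, at least $n/(32\epsilon^2)$ edges are selected. ∎

Our last theorem shows that the randomness in Theorem 1 is essential.

**Theorem 5.** *Let $\mu=0$, $\epsilon\le1/48$ and $n\ge\epsilon^{-2}$. On sequences of $n$ training points and $m$ test points, the best deterministic online algorithm selects*
$$\Theta\Big((n+m)\Big(\frac n{\epsilon^2}+\frac{\sqrt{nm}}\epsilon\Big)\Big)$$
*features in the worst case.*

*Proof.* For the upper bound, add at each time a smallest set that supports accurate weights. Theorem 1 bounds its size.

For the lower bound, take the instance of Theorem 4 with $\lfloor n/2\rfloor$ training points, $\lfloor m/2\rfloor$ test points and accuracy $2\epsilon$. Say that it has $d_0$ features and requires $r_0=\Omega(n/\epsilon^2+\sqrt{nm}/\epsilon)$ of them. Replace each feature by $b$ copies scaled by $1/\sqrt b$, so that $d=bd_0$. Weights are accurate for the copied instance exactly when their averages over the copies are accurate for the original.

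Present the copied instance, and then the training point $\mathbf 1$. Let each remaining point, of either type, be the normalized indicator of the currently selected set $S$. We may assume throughout that $|S|\le Z:=(n+m)r_0$, since otherwise we are done.

Let $w$ be the weights output after such an arrival. Apply (1) to the new point and to the unit vector $\mathbf 1/\sqrt d$ in the training span. This gives
$$\Big|\sum_{i\in S}(w_i-1)\Big|\le\epsilon\sqrt{d|S|}.$$
Choose $b$ in advance so large that $(Z+\sqrt{bd_0Z})/b\le\epsilon$. Then the features of $S$ contribute total mass at most $\epsilon$ to the averaged weights.

By Lemma 1, the averaged weights are $\epsilon$-accurate for the original instance. There $\|u_i\|\le1$ and $|q_{ji}|\le1$, so deleting the contribution of $S$ changes each norm in (1) by at most $\epsilon$. The newly selected features alone therefore give a $2\epsilon$-accurate weighting, and there are at least $r_0$ of them. This happens at each of at least $(n+m)/2-1$ arrivals. ∎

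The same proof applies to a randomized algorithm when the points may depend on its earlier selections.

## 6 Conclusion

One rescaled set of $\Theta(n/\epsilon^2+\sqrt{nm}/\epsilon)$ features serves $n$ training points and $m$ arbitrary test points. In particular, $O(n/\epsilon^2)$ features can be made to serve on the order of $n/\epsilon^2$ test points, and in the worst case no more. Randomized selection attains this bound online, while deterministic selection loses a factor of order $n+m$.

Our results are theoretical, and we report no experiments. The constant in Theorem 1 is very large as proved, although Algorithm 1 does not use it. Reducing this constant and finding certificates without semidefinite programming remain open.

## References

Arras, B., Bachmayr, M., and Cohen, A. (2019). Sequential sampling for optimal weighted least squares approximations in hierarchical spaces. *SIAM J. Math. Data Sci.* arXiv:1805.10801.

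Batson, J., Spielman, D., and Srivastava, N. (2009). Twice-Ramanujan sparsifiers. *STOC*.

Buchbinder, N. and Naor, J. (2009). Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*

Buchbinder, N., Naor, J., and Schwartz, R. (2013). Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*.

Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*.

Cohen, M. B., Musco, C., and Pachocki, J. (2016a). Online row sampling. arXiv:1604.05448.

Cohen, M. B., Nelson, J., and Woodruff, D. (2016b). Optimal approximate matrix product in terms of stable rank. *ICALP*. arXiv:1507.02268.

Dasgupta, A., Drineas, P., Harb, B., Josifovski, V., and Mahoney, M. (2007). Feature selection methods for text classification. *KDD*.

Drineas, P., Mahoney, M., and Muthukrishnan, S. (2006). Sampling algorithms for $\ell_2$ regression and applications. *SODA*.

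Goranci, G., Kyng, R., Probst Gutenberg, M., Zhao, Y., and Zöcklein, G. (2026). An online sparsification algorithm from the book. arXiv:2607.23098.

Jambulapati, A., Reis, V., and Tian, K. (2024). Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*.

Lau, L. C., Wang, R., and Zhou, H. (2024). Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

Migliorati, G. (2019). Adaptive approximation by optimal weighted least squares methods. *SIAM J. Numer. Anal.* arXiv:1807.00402.

Paul, S. and Drineas, P. (2015). Feature selection for ridge regression with provable guarantees. arXiv:1506.05173.

Reis, V. and Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA*.

Reis, V. and Rothvoss, T. (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*
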